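# Sum, Attention, and Max: Translating between Tame Graph Neural Networks and Datalog with Negation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with max aggregation compute finitely many feature vectors, and so they can be translated into Datalog with negation. We study this translation for sum, mean, and attention. Our GNNs have arbitrary real weights and are *tame*: their components are definable in an o-minimal structure, as ReLU, sigmoid, and softmax are. We call a prediction *count-free* if duplicating parts of the unravelled neighbourhood cannot change it.

Consider a tame GNN on directed graphs with Boolean labels that aggregates $d$ scalars in total over $L$ layers. We show that all its count-free predictions are reproduced by a network that aggregates only $Ld$ maxima, with messages depending on both endpoints and local functions of unrestricted size. They are also reproduced by a tree-like program of doubly exponential size, and this growth is unavoidable. Both are equivalent to the GNN whenever any equality-free program is. On undirected graphs, we obtain a doubly exponential program of higher arity whenever an equivalent tree-like program exists.

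The converse translation is non-elementary. We give programs with $O(h)$ rules that GNNs can express, but for which every tame GNN needs $d$ to be at least a tower of $h$ exponentials, even on undirected graphs with global readout.

## 1 Introduction

Many learning tasks on knowledge graphs ask for a function that takes a set of facts and predicts further facts. Such functions are often realised by GNNs. If a GNN can be replaced by a set of rules, then its predictions can be justified by proofs and its behaviour can be inspected with logical tools. It therefore matters both when such rules exist and how many are needed.

Barceló et al. (2020) showed that the first-order properties computed by GNNs are those of graded modal logic. Tena Cucala et al. (2022; 2023) translated GNNs with nonnegative weights into positive Datalog, using inequalities in the case of sum aggregation. Tena Cucala and Cuenca Grau (2024) removed the restrictions on weights and activations for max aggregation by admitting negation-as-failure. Their proof enumerates the feature values that a max GNN can compute, of which there are at most doubly exponentially many. They left sum aggregation and attention for future work, along with smaller programs and programs with weaker guarantees.

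There are two obstacles. First, sums can compare numbers of neighbours, which these rules cannot do. Second, even when the predictions do not depend on such numbers, the features do. A single real feature can encode the entire unravelled neighbourhood of a vertex (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). One can still obtain a program by listing bisimulation types, but their number is a tower of exponentials whose height is the number of layers. This leaves open whether a narrow GNN can use real arithmetic to store a rule set of that size.

In this paper, we show that tame GNNs cannot. The *bandwidth* $d$ of a GNN is the total number of scalars that a vertex aggregates; for usual architectures over a fixed signature, it is proportional to width times depth. Our bounds are independent of the weights, their precision, and the size of the networks used for messages and updates.

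- **From GNNs to max and to rules.** On directed graphs, the count-free predictions of any tame GNN with $L$ layers are reproduced by a max-only GNN of bandwidth at most $Ld$, whose messages depend on both endpoints. They are also reproduced by a tree-like program of size $2^{O((d+1)^L)}$ for a fixed signature (Theorem 11). Doubly exponential size is necessary (Theorem 13).
- **Extraction.** If a tame GNN is equivalent to some tree-like program, on directed or on undirected graphs, then an equivalent program of doubly exponential size can be computed from its outputs on trees of height at most $L$ and branching at most $2d$ (Theorem 15). This program uses predicates of higher arity.
- **From rules to GNNs.** Some programs with $O(h)$ rules are expressible by GNNs, but tame GNNs need bandwidth at least a tower of height $h$ to express them. This holds also on undirected graphs and with global readout (Theorem 16).

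The main tool is a simulation of one sum by one selection of a maximal element (Theorem 6). Tameness lets us treat large multiplicities as real numbers. Gaussian elimination with partial pivoting then moves the contribution of all neighbours onto a few of them, and choosing a pivot is a max operation.

## 2 Preliminaries

**Datasets and Trees** We fix unary predicates $U_1,\dots,U_\delta$ and a binary predicate $E^c$ for each colour $c$ in a finite nonempty set $\mathsf{Col}$. We let $\kappa=2^\delta|\mathsf{Col}|+1$. We identify a dataset $D$ with a finite graph in which each vertex has a label in $\{0,1\}^\delta$, and $b$ is a $c$-neighbour of $a$ if $E^c(a,b)\in D$. Isolated vertices are allowed.

The *$0$-type* of a vertex is its label. Its *$h$-type* consists of its label and the set of pairs $(c,\tau)$ such that some $c$-neighbour has $(h-1)$-type $\tau$. There are finitely many $h$-types. Two vertices are *bisimilar* if their $h$-types agree for all $h$.

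Trees are finite, and each edge has one colour and points away from the root. Types and outputs of a tree are those of its root. The *unravelling* $\mathsf{unr}_h(D,a)$ is the tree of coloured walks from $a$ of length at most $h$, each labelled as its last vertex.

A tree $t'$ is an *inflation* of $t$ if their roots have the same label, and there is a colour-preserving surjection from the children of the root of $t'$ onto those of the root of $t$ such that each subtree is an inflation of its image. Inflation is transitive and preserves all types. Finitely many trees of height at most $h$ with the same $h$-type have a common inflation. For two trees, take one $c$-child for each pair of $c$-children of equal $(h-1)$-type and proceed recursively; for more trees, iterate.

**Datalog with Negation** A rule has a head atom and a body of positive and negated atoms. Our programs are finite, constant-free, and nonrecursive, and data predicates do not occur in heads. Predicates are evaluated in dependency order, with variables ranging over all vertices. Output predicates $O_1,\dots,O_\delta$ determine a vector $\mathcal P(D,a)\in\{0,1\}^\delta$. The size of a program is its number of symbols.

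A program is *equality-free* if no head repeats a variable; such heads could define equality and hence count. It is *tree-like* if all heads are unary and, in each rule, the binary atoms are positive data atoms forming a tree on the variables, directed away from the head variable. Tree-like programs are a notation for modal formulas. In particular, the output of such a program depends only on the $h$-type, for some $h$.

**Graph Neural Networks** A GNN $\mathcal N$ with $L\ge1$ layers assigns to each vertex $v$ vectors $\mathbf v_\ell\in\mathbb R^{\delta_\ell}$, where $\mathbf v_0$ is the label of $v$. Each layer $\ell$ has one or more *channels*. A channel $k$ has an operation $\mathsf{agg}_k\in\{\mathrm{sum},\max\}$, a set $\mathsf{Col}_k\subseteq\mathsf{Col}$, and a real-valued message function $\mathsf{msg}_k$. It computes

$$y_k=\mathsf{agg}_k\{\!\{\mathsf{msg}_k(c,\mathbf v_{\ell-1},\mathbf u_{\ell-1})\mid c\in\mathsf{Col}_k,\ u\text{ a }c\text{-neighbour of }v\}\!\},\tag{1}$$

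with value $0$ on the empty multiset. An update function computes $\mathbf v_\ell$ from $\mathbf v_{\ell-1}$ and the values $y_k$ of the layer. The output is $\mathcal N(D,v)=\mathsf{cls}(\mathbf v_L)\in\{0,1\}^\delta$. It depends only on $\mathsf{unr}_L(D,v)$. GNNs and programs are *equivalent* if their outputs always agree.

The *bandwidth* $d$ is the total number of channels. A GNN is *max-only* if all its channels use max. The max GNNs of Tena Cucala and Cuenca Grau (2024) are a special case in which each message is a coordinate of the sender's vector. A mean takes two sum channels. A softmax attention head with $n$-dimensional values takes $n+1$ sum channels, one of them for the denominator.

**Tameness** An expansion of the ordered real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Definitions may use real parameters. A GNN is *tame* if its message, update, and classification functions are definable in one o-minimal expansion, to which "definable" then refers.

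The real field with exponentiation is o-minimal (Wilkie 1996), and so is its Pfaffian closure (Speissegger 1999). Thus, tame GNNs may use any feed-forward networks built from ReLU, sigmoid, tanh, GELU, softmax, layer normalisation, and thresholds.

**Definition 1.** *The $i$th prediction of $\mathcal N$ at $(D,a)$ is* count-free *if $\mathcal N(t')_i=\mathcal N(D,a)_i$ for each inflation $t'$ of $\mathsf{unr}_L(D,a)$. The GNN is count-free if all its predictions are.*

For example, suppose that $\mathcal N$ tests whether a vertex has more red than blue neighbours. Its prediction is count-free unless the vertex has neighbours of both kinds. The following standard observation relates this notion to rules.

**Proposition 2.** *A GNN equivalent to an equality-free program or to a max-only GNN is count-free.*

*Proof.* In a max-only GNN, $\mathbf v_h$ depends only on the $h$-type of $v$, which inflation preserves.

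Now let $\mathcal N$ be equivalent to an equality-free program. Extend a dataset $D$ to $D'$ by a clone $b'$ of a vertex $b$: a fact holds in $D'$ iff its image under $b'\mapsto b$ holds in $D$. By induction on predicates, the same is true of derived facts. Indeed, matches of a rule project from $D'$ to $D$, and they lift to any preimage of the derived fact because the head variables are distinct.

Cloning a non-root vertex of a tree and unravelling duplicates its subtree. Hence, duplicating a subtree does not change the output of $\mathcal N$. Removing duplicate siblings bottom-up turns a tree of height at most $L$ into a tree determined by its $L$-type. Thus, such a tree and its inflations have the same output. ∎

## 3 From Sums to Selections

In this section, we study the computation at a single vertex. Its neighbours come in finitely many kinds, indexed by a nonempty set $I$, and $x_i$ is the multiplicity of kind $i$.

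**Definition 3.** *A* procedure *of length $d$ on $I$ maps each $x\in\mathbb R_{\ge0}^I$ to a transcript $\mathsf{tr}(x)=(y_1,\dots,y_d)$. Each step $k$ has a set $I_k\subseteq I$ and functions $q_{k,i}:\mathbb R^{k-1}\to\mathbb R$, and it has one of the forms*

$$y_k=\sum_{i\in I_k}x_i\,q_{k,i}(y_1,\dots,y_{k-1}),\tag{2}$$

$$y_k=\max\{q_{k,i}(y_1,\dots,y_{k-1})\mid i\in I_k,\ x_i>0\},\tag{3}$$

*where $\max\emptyset=0$.*

*A* selection tree *of depth $d$ on $I$ has all leaves at depth $d$. Each inner node has a linearly ordered set $K\subseteq I$ and one child for each element of $K\cup\{\bot\}$. An input $S\subseteq I$ moves to the child for the greatest element of $S\cap K$, or to the child for $\bot$ if $S\cap K=\emptyset$. The tree* computes *a function $f$ if $f(S)$ depends only on the leaf that $S$ reaches.*

A selection tree has at most $(|I|+1)^d$ leaves. The at most $d$ elements selected on input $S$ form the *core* of $S$. Every set between the core and $S$ reaches the same leaf as $S$.

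### 3.1 Real Multiplicities

We first show that a selection tree can determine a transcript, provided that we may choose real multiplicities from a fixed interval.

**Lemma 4.** *There is $\eta\in(0,1)$, depending only on $d$ and $|I|$, with the following property. For each procedure of length $d$ on $I$, there is a selection tree of depth $d$ with leaves labelled in $\mathbb R^d$ such that, if $S$ reaches a leaf labelled $y$, then $y=\mathsf{tr}(x)$ for some $x$ with $x_i\in[\eta,2]$ for $i\in S$ and $x_i=0$ otherwise.*

*Proof.* Let $\varepsilon_0=1$, $\varepsilon_k=2^{-k}\varepsilon_{k-1}$, and $\eta=\varepsilon_d/(2^{d+1}|I|)$. Each node at depth $k$ will carry a set $B\subseteq I$, a vector $\lambda\in\mathbb R^I$, vectors $z_i\in\mathbb R^I$ for $i\notin B$, and values $y_1,\dots,y_k$. For a sum step $j\le k+1$, let $q_j\in\mathbb R^I$ be its coefficient vector at $y_1,\dots,y_{j-1}$, with zeros outside $I_j$. Let $e_i$ be the $i$th unit vector. We maintain the following conditions for each $S$ reaching the node.

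1. $B\subseteq S$, vector $\lambda$ vanishes outside $B$, and $\varepsilon_k\le\lambda_b\le1-2^{-k}$ for $b\in B$.
2. For $i\in S\setminus B$, vector $z_i-e_i$ vanishes outside $B$, and $\|z_i\|_\infty\le2^k$.
3. For each sum step $j\le k$, we have $q_j\cdot\lambda=y_j$, and $q_j\cdot z_i=0$ for $i\in S\setminus B$.
4. For each max step $j\le k$, value $y_j$ is the maximum in (3) over $S\cap I_j$.

At the root, $B=\emptyset$, $\lambda=0$, and $z_i=e_i$. Consider a node at depth $k-1$.

If step $k$ is a max step, we order $K=I_k$ by the values $q_{k,i}(y_1,\dots,y_{k-1})$. Ties are always broken arbitrarily. The answer determines $y_k$, and all other data stay the same.

If step $k$ is a sum step, let $\alpha_i=q_k\cdot z_i$ for $i\notin B$. We order $K=\{i\notin B\mid\alpha_i\ne0\}$ by $|\alpha_i|$. At the child for $\bot$, we keep the data and set $y_k=q_k\cdot\lambda$. The conditions hold because $\alpha_i=0$ on $S\setminus B$. At the child for $b\in K$, we set

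$$B'=B\cup\{b\},\quad\lambda'=\lambda+\varepsilon_kz_b,\quad z_i'=z_i-\frac{\alpha_i}{\alpha_b}z_b,\quad y_k=q_k\cdot\lambda'.$$

Let $S$ reach this child, so that $b\in S\setminus B$. We have $\lambda'_b=\varepsilon_k$, and each entry in $B$ changes by at most $\varepsilon_k2^{k-1}=\varepsilon_{k-1}/2\le2^{-k}$. This gives Condition 1. The choice of $b$ ensures $|\alpha_i/\alpha_b|\le1$ for $i\in S\setminus B$, which gives Condition 2. Condition 3 holds for $j<k$ since $q_j\cdot z_b=0$, and for $j=k$ by construction. Condition 4 is unaffected.

Finally, let $S$ reach a leaf, and put $x=\lambda+\eta\sum_{i\in S\setminus B}z_i$. This vector vanishes outside $S$ and equals $\eta$ on $S\setminus B$. On $B$, it differs from $\lambda$ by at most $\varepsilon_d/2$, so its entries there lie in $[\eta,2]$. Conditions 3 and 4 show, by induction on the steps, that $\mathsf{tr}(x)=(y_1,\dots,y_d)$. ∎

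### 3.2 Large Multiplicities

Multiplicities in a graph are integers, whereas those in Lemma 4 need not be. We use tameness to close this gap.

A *classifier* is a definable function $\chi$ from some $\mathbb R^n$ to a finite set. By o-minimality, $\chi$ is eventually constant in its last argument when the others are fixed, and the eventual value is a classifier of the other arguments. Hence, the following limit exists:

$$\lim\chi=\lim_{x_1\to\infty}\cdots\lim_{x_n\to\infty}\chi(x_1,\dots,x_n).$$

Choosing the coordinates one after another shows that $\chi$ takes this value at integer vectors whose entries are all arbitrarily large.

**Lemma 5.** *For finitely many classifiers on $\mathbb R^n$ and each $C\ge1$, there are $r_1,\dots,r_n>0$ such that each classifier equals its limit throughout $\prod_i[r_i,Cr_i]$.*

*Proof.* By the cell decomposition theorem (van den Dries 1998, Chapter 3), $\mathbb R^n$ has a finite cylindrical decomposition into cells on which all the classifiers are constant. Taking the top cell in each coordinate gives a cell

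$$Z=\{x\mid x_i>g_i(x_1,\dots,x_{i-1})\text{ for all }i\},$$

where $g_i$ is either $-\infty$ or continuous on the projection of $Z$ to the first $i-1$ coordinates. Taking limits from $x_n$ down to $x_1$ shows that the value of each classifier on $Z$ is its limit. We choose the $r_i$ successively, with $r_i>0$ exceeding the maximum of $g_i$ on the compact box already chosen. ∎

Fix an order on $I$, and let $x^S$ be $x$ with its entries outside $S$ set to zero. Functions defined on nonnegative vectors are extended by a constant to all other vectors.

**Theorem 6.** *For each definable procedure of length $d$ and each classifier $\chi$ on $\mathbb R^d$, the function $f(S)=\lim_x\chi(\mathsf{tr}(x^S))$ is computed by a selection tree of depth $d$.*

*Proof.* Apply Lemma 5 with $C=2/\eta$ to the classifiers $x\mapsto\chi(\mathsf{tr}(x^S))$, for $S\subseteq I$. Multiply each $q_{k,i}$ in a sum step by $r_i/\eta$, and apply Lemma 4 to the resulting procedure. If $S$ reaches a leaf labelled $y$, then $y$ is the transcript of the original procedure on $x^S$ for some $x\in\prod_i[r_i,Cr_i]$. Thus, $f(S)=\chi(y)$. ∎

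## 4 From GNNs to Rules

Throughout this section, $\mathcal N$ is a tame GNN with $L$ layers and bandwidth $d$. In Section 4.1, we replace its possibly infinite set of feature vectors by a doubly exponential set of limits of such vectors. In Section 4.2, we compute these limits by rules and by max aggregation. In Section 4.3, we prove a lower bound on the size of the program.

### 4.1 Characterising Limit Feature Vectors

Ordinary limits do not suffice, since features can diverge and later layers can depend on their rate of growth. We instead record all definable properties that hold in the limit. In model theory, the resulting objects are called definable types (see, e.g., Marker and Steinhorn 1994).

**Definition 7.** *A* limit vector *in $\mathbb R^n$ is an ultrafilter $p$ of the Boolean algebra of definable subsets of $\mathbb R^n$ such that $\{y\mid X_y\in p\}$ is definable for each definable $X\subseteq\mathbb R^k\times\mathbb R^n$. Here, $X_y$ is the fibre of $X$ over $y$. An arbitrary set $A\subseteq\mathbb R^n$* approaches *$p$ if it meets every member of $p$.*

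For a classifier $\chi$, we write $\chi(p)$ for the unique value whose preimage is in $p$. We need four constructions, whose properties follow directly from the definition.

- A point gives the limit vector of all definable sets containing it, and it approaches this limit vector.
- The definable sets whose indicator has limit $1$ form a limit vector $\infty^I$ in $\mathbb R^I$. For each $n$, the integer vectors with all entries at least $n$ approach it.
- For a definable function $F$, the *image* $F(p)$ consists of the definable $X$ with $F^{-1}(X)\in p$. If $A$ approaches $p$, then $F(A)$ approaches $F(p)$.
- The *product* $p\otimes p'$ consists of the definable $X$ with $\{y\mid X_y\in p'\}\in p$. If $A$ and $A'$ approach $p$ and $p'$, then $A\times A'$ approaches $p\otimes p'$: first choose $y\in A$, and then a point of $A'$ in $X_y$.

The *$h$-history* of a vertex $v$ is $(\mathbf v_0,\dots,\mathbf v_h)$. It is determined by the label of $v$ and the $(h-1)$-histories of its neighbours, counted with their colours and multiplicities. We now define finite sets $\mathcal X_h$ of limits of $h$-histories.

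**Definition 8.** *Let $\mathcal X_0=\{0,1\}^\delta$. For $1\le h\le L$, let $I^h=\mathsf{Col}\times\mathcal X_{h-1}$, in a fixed order, and let $J$ be the number of $(h-1)$-types. Let $\mathbf u=(\mathbf u^{i,j})_{i\in I^h,\,j\le J}$ range over tuples of real vectors of the dimension of an $(h-1)$-history. Let $\rho_h$ be the product, in a fixed order and bracketing, that has factor $p$ at each position $((c,p),j)$.*

*For a label $s$, procedure $\Pi_{s,\mathbf u}$ on $I^h$ has one step for each channel of layers $1,\dots,h$, in order. The step for channel $k$ of layer $\ell$ has operation $\mathsf{agg}_k$, index set $\mathsf{Col}_k\times\mathcal X_{h-1}$, and coefficients*

$$q_{k,(c,p)}=\mathsf{agg}_k\{\!\{\mathsf{msg}_k(c,\mathbf v_{\ell-1},\mathbf u^{(c,p),j}_{\ell-1})\mid j\le J\}\!\}.$$

*Here, $\mathbf v_0=s$, and the later $\mathbf v_\ell$ are obtained from the transcript by the update functions of $\mathcal N$. For $S\subseteq I^h$, let $F_{s,S}(\mathbf u,x)$ be the history $(\mathbf v_0,\dots,\mathbf v_h)$ obtained on input $x^S$, and let*

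$$\mathsf{Val}_h(s,S)=F_{s,S}(\rho_h\otimes\infty^{I^h}).\tag{4}$$

*Set $\mathcal X_h$ consists of all the limit vectors (4).*

*The* states *of a vertex $a$ with label $s$ are $\mathsf{st}_0(a)=s$ and $\mathsf{st}_h(a)=\mathsf{Val}_h(s,S)$, where $S$ is the set of pairs $(c,\mathsf{st}_{h-1}(b))$ with $b$ a $c$-neighbour of $a$.*

Function $F_{s,S}$ is definable because $\mathcal N$ is tame. For a positive integer vector $x$, it gives the history of a vertex that has, for each $i=(c,p)\in S$ and $j\le J$, a group of $x_i$ neighbours of colour $c$ with history $\mathbf u^{i,j}$. The $J$ groups leave room for neighbours of different types that share a state. Although $J$ is non-elementary, it does not appear in our bounds. Note that $\mathsf{st}_h(a)$ depends only on the $h$-type of $a$.

The next lemma shows that there are few states and that they reflect actual computations of $\mathcal N$.

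**Lemma 9.** *Let $d_h$ be the number of channels in the first $h$ layers.*

1. *For $h\ge1$ and each label $s$, function $S\mapsto\mathsf{Val}_h(s,S)$ is computed by a selection tree $\mathcal T_{h,s}$ of depth $d_h$.*
2. *$|\mathsf{Col}|\cdot|\mathcal X_h|+1\le\kappa^{(d+1)^h}$.*
3. *For each tree $t$ of height at most $h$, the $h$-histories of the inflations of $t$ approach $\mathsf{st}_h(t)$.*

*Proof.* (1) Any two members of $\mathcal X_h$ differ on some definable set. Since $\mathcal X_h$ is finite, there is a classifier $\chi$ taking distinct values on its members. By (4), for each $S$ the set

$$\{\mathbf u\mid\lim_x\chi(F_{s,S}(\mathbf u,x))=\chi(\mathsf{Val}_h(s,S))\}$$

belongs to $\rho_h$. These finitely many sets therefore have a common point $\mathbf u^*$. The history is a definable function of the transcript, so Theorem 6 applies to $\Pi_{s,\mathbf u^*}$. It gives a selection tree computing $\chi(\mathsf{Val}_h(s,S))$, which determines $\mathsf{Val}_h(s,S)$.

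(2) Let $n_h=|\mathsf{Col}|\cdot|\mathcal X_h|+1$, so that $n_0=\kappa$. Counting leaves gives $|\mathcal X_h|\le2^\delta n_{h-1}^d$. Hence, $n_h\le\kappa n_{h-1}^d$, and the bound follows by induction.

(3) We use induction on $h$; the case $h=0$ is immediate. Let $\mathsf{st}_h(t)=\mathsf{Val}_h(s,S)$, with $s$ and $S$ as in Definition 8. For $i=(c,p)\in S$, partition the $c$-children of the root that have state $p$ by their $(h-1)$-type. There are between $1$ and $J$ classes. Choose a common inflation of the subtrees in each class, and list these trees as $t_{i,1},\dots,t_{i,J}$, with repetitions if necessary.

Each $t_{i,j}$ has state $p$. By induction, the set $A_{i,j}$ of $(h-1)$-histories of its inflations approaches $p$. For $i\notin S$, let $A_{i,j}$ be the whole space. Let $A'$ consist of the integer vectors whose entries all exceed the number of children of the root of $t$. Then $(\prod_{i,j}A_{i,j})\times A'$ approaches $\rho_h\otimes\infty^{I^h}$, so its image under $F_{s,S}$ approaches $\mathsf{st}_h(t)$.

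Each point of this image is the history of a tree $t'$ whose root has label $s$ and, for each $i=(c,p)\in S$ and $j\le J$, has as $c$-children $x_i$ copies of an inflation of $t_{i,j}$. There are enough copies to map them onto the class from which $t_{i,j}$ was chosen. Thus, $t'$ is an inflation of $t$. ∎

### 4.2 Construction of the Program

The program evaluates the selection trees. Atom $X_{h,p}(x)$ says that $x$ has state $p$ at level $h$. Atom $V_{h,i}(x)$ says that $i$ belongs to the input of the selection tree at $x$, and $Z_\nu(x)$ says that this input reaches node $\nu$. Let $\mathsf{out}$ be the classifier that maps an $L$-history to $\mathsf{cls}(\mathbf v_L)$, and let $\Lambda_s(x)$ be the conjunction of literals describing label $s$.

**Definition 10.** *Program $\mathcal P_{\mathcal N}$ consists of the following rules, for all labels $s$, all $1\le h\le L$, and all $(c,p)\in I^h$:*

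$$\Lambda_s(x)\to X_{0,s}(x),\qquad\Lambda_s(x)\to Z_{\mathrm{root}(\mathcal T_{h,s})}(x),\tag{5}$$

$$E^c(x,y)\wedge X_{h-1,p}(y)\to V_{h,(c,p)}(x),\tag{6}$$

$$Z_\nu(x)\wedge V_{h,i}(x)\wedge\bigwedge_{j\in K,\ j>i}\mathsf{not}\ V_{h,j}(x)\to Z_{\nu i}(x),\tag{7}$$

$$Z_\nu(x)\wedge\bigwedge_{j\in K}\mathsf{not}\ V_{h,j}(x)\to Z_{\nu\bot}(x),\tag{8}$$

$$Z_\mu(x)\to X_{h,\mathrm{val}(\mu)}(x),\qquad X_{L,p'}(x)\to O_k(x).\tag{9}$$

*Here, $\nu$ ranges over the inner nodes of $\mathcal T_{h,s}$, set $K$ is the ordered set at $\nu$, $i\in K$, and $\nu i$ and $\nu\bot$ are the corresponding children. Furthermore, $\mu$ ranges over the leaves reached by some input, $\mathrm{val}(\mu)$ is the state computed there, and $p'\in\mathcal X_L$ satisfies $\mathsf{out}(p')_k=1$.*

We can now prove our main result.

**Theorem 11.** *Let $\mathcal N$ be a tame GNN with $L$ layers and bandwidth $d$. Program $\mathcal P_{\mathcal N}$ is tree-like and has size $\kappa^{O((d+1)^L)}$. It is equivalent to a tame max-only GNN $\mathcal M_{\mathcal N}$ with at most $Ld$ layers and one channel per layer. For each dataset $D$ and vertex $a$, some inflation $t'$ of $\mathsf{unr}_L(D,a)$ satisfies*

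$$\mathcal P_{\mathcal N}(D,a)=\mathcal M_{\mathcal N}(D,a)=\mathcal N(t').$$

*Proof.* The program is nonrecursive and tree-like by inspection. As in Lemma 9(2), the selection trees of each level have $O(\kappa^{(d+1)^L})$ nodes in total, and the same bound applies to the length of each rule. This gives the stated size.

By induction on $h$, the program derives $X_{h,p}(a)$ iff $p=\mathsf{st}_h(a)$. Indeed, rule (6) computes the input of the selection tree, and rules (7) and (8) follow its path. Thus, $\mathcal P_{\mathcal N}(D,a)=\mathsf{out}(p)$ for $p=\mathsf{st}_L(a)$, which is also the state of $\mathsf{unr}_L(D,a)$. The set of histories with output $\mathsf{out}(p)$ belongs to $p$. By Lemma 9(3), it contains the history of an inflation $t'$.

Network $\mathcal M_{\mathcal N}$ has $L$ phases, and phase $h$ has $d_h$ layers. During this phase, a vertex stores an integer encoding its label $s$, its state at level $h-1$, and its current node in $\mathcal T_{h,s}$. Initially, the label determines all three. A $c$-neighbour with state $p$ sends the position of $(c,p)$ in the ordered set at the receiver's current node, counting from $1$, or sends $0$ if $(c,p)$ is not in that set. The maximum identifies the next node. At the end of the phase, the vertex reads its new state from the leaf, and after phase $L$ it applies $\mathsf{out}$.

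Only finitely many arguments ever occur. Hence, the message and update functions can be chosen to be polynomials, and the classification function to be semialgebraic. ∎

Theorem 11 does not assume that $\mathcal N$ is expressible by rules. In general, $\mathcal P_{\mathcal N}$ can differ from $\mathcal N$ on predictions that depend on multiplicities, but it has the following guarantees. We write $\mathcal P\le\mathcal N$ if every fact predicted by $\mathcal P$ is predicted by $\mathcal N$.

**Corollary 12.** *Let $\mathcal N$ be a tame GNN.*

1. *$\mathcal P_{\mathcal N}$ and $\mathcal M_{\mathcal N}$ agree with every count-free prediction of $\mathcal N$, positive or negative.*
2. *If $\mathcal N$ is equivalent to any equality-free program or any max-only GNN, then it is equivalent to $\mathcal P_{\mathcal N}$ and $\mathcal M_{\mathcal N}$.*
3. *For every tree-like program $\mathcal P$, if $\mathcal P\le\mathcal N$ then $\mathcal P\le\mathcal P_{\mathcal N}$, and if $\mathcal N\le\mathcal P$ then $\mathcal P_{\mathcal N}\le\mathcal P$.*

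*Proof.* The first claim is immediate, and the second follows by Proposition 2. For the third, take $t'$ from Theorem 11. The surjections defining the inflation map each vertex $u$ of $t'$ to a walk in $D$; let $g(u)$ be its last vertex. Add a disjoint copy of $D$ to $t'$, and give each $u$ at depth $L$ the neighbours of $g(u)$ in this copy. The root of the resulting dataset is bisimilar to $a$ and has $L$-unravelling $t'$. At this root, $\mathcal P$ therefore outputs $\mathcal P(D,a)$, and $\mathcal N$ outputs $\mathcal P_{\mathcal N}(D,a)$. Both implications follow. ∎

### 4.3 Optimality

The doubly exponential growth is already necessary for the max GNNs of Tena Cucala and Cuenca Grau (2024).

**Theorem 13.** *For all $w,L\ge2$, there is a max GNN with ReLU activation, integer weights, one feature, $w$ colours, $L$ layers, and bandwidth $wL$ such that each equivalent tree-like program has size at least $2^{w^{L-1}}-1$.*

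*Proof.* Let $\mathsf{Col}=\{0,\dots,w-1\}$, and let $y_c$ be the maximum of the previous feature over the $c$-neighbours. Each layer $\ell<L$ computes $\mathrm{ReLU}(\sum_c2^{c\,w^{\ell-1}}y_c)$. By induction, every nonnegative integer below $2^{w^\ell}$ occurs in layer $\ell$ at the root of some tree. For $0\le i<M=2^{w^{L-1}}$, let $t_i$ have value $i$ in layer $L-1$. The last layer accepts iff $\mathrm{ReLU}(y_0-y_1+1)\ge1$.

Let $t_{i,j}$ have a root labelled $0$, with $0$-children $t_0,\dots,t_i$ and one $1$-child $t_j$. It is accepted iff $i\ge j$.

Consider an equivalent tree-like program. A *branch* is a body atom $E^c(x,y)$, with $x$ the head variable, together with the part of the body at or below $y$. The facts derived at a vertex depend only on its subtree. Those derived at the root are determined by its label and the set of branches that match there.

The set $A_i$ of branches of colour $0$ matching at the root of $t_{i,j}$ is independent of $j$, and $A_i\subseteq A_{i+1}$. This inclusion is strict, since otherwise $t_{i,i+1}$ and $t_{i+1,i+1}$ would have the same output. Thus, there are at least $M-1$ branches. ∎

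For $w\ge L$, the bounds of Theorems 11 and 13 both have the form $2^{d^{\Theta(L)}}$. In this sense, the worst case for sum and attention is the same as for max.

## 5 Symmetric Datasets and Rule Extraction

Theorem 11 is an existence result, and its proof uses the fact that a child in a tree receives no messages from its parent. In this section, we give an algorithm for GNNs that are expressible by rules, and we allow messages in both directions.

Fix an involution $c\mapsto c^-$ on $\mathsf{Col}$. A dataset is *symmetric* if it contains $E^{c^-}(b,a)$ whenever it contains $E^c(a,b)$. This covers both undirected graphs and graphs with inverse relations. Let $t^\leftrightarrow$ be the symmetric closure of a tree $t$.

The next lemma also allows *readout channels*. These aggregate a message $\mathsf{msg}_k(\mathbf u_{\ell-1})$ over all vertices $u$ of the dataset, and they count towards the bandwidth.

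**Lemma 14.** *Let $\mathcal N$ be a tame GNN of bandwidth $d$, possibly with readout. Let $I$ be the set of children of a vertex $v$ in a tree $t$. For a vector $x$ of nonnegative integers, let $t[x]$ be $t$ with the subtree at each $i\in I$ replaced by $x_i$ copies. Suppose that $\mathcal N(t[x]^\leftrightarrow)=f(\{i\mid x_i>0\})$ for some function $f$ and all $x$. Then there is $B\subseteq I$ with $|B|\le d$ such that $f(S)=f(I)$ whenever $B\subseteq S\subseteq I$. The same holds with $t[x]$ in place of $t[x]^\leftrightarrow$.*

*Proof.* We may assume $I\ne\emptyset$. We construct a definable procedure on $I$ with one step per channel. We maintain the following invariant: the layer-$\ell$ vector of each vertex of $t$, shared by all its copies, is a definable function of the transcript for layers $1,\dots,\ell$, and this function does not depend on $x$. This is clear for $\ell=0$.

If the invariant holds for $\ell-1$, then all messages of layer $\ell$ are such functions. Multiplicities enter only the aggregates at $v$ and the readouts. For a sum channel, our step computes the contribution $\sum_ix_iq_i$ of the copied subtrees. Here, $q_i$ is the message from $i$ to $v$, for $i$ of a colour used by the channel; for a readout, it is the sum of the messages from one copy of the subtree at $i$.

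For a max channel, we take maxima instead. We first apply a definable increasing bijection $\mathbb R\to(0,\infty)$ to the messages, so that the answer $0$ identifies an empty contribution. In both cases, the remaining contributions come from vertices outside the copied subtrees and are already known. Thus, the invariant holds for $\ell$.

The output is therefore $\chi(\mathsf{tr}(x))$ for a classifier $\chi$. The limit in Theorem 6 is attained at a positive integer vector, so it equals $f(S)$. We take $B$ to be the core of $I$ in the resulting selection tree. ∎

**Theorem 15.** *Let $\mathcal N$ be a tame GNN without readout, with $L$ layers and bandwidth $d$, that is equivalent on symmetric datasets to some tree-like program. Then it is equivalent on these datasets to an equality-free program of size $\kappa^{O((2d+1)^L)}$. This program can be computed from $L$, $d$, and the outputs $\mathcal N(t^\leftrightarrow)$ for trees $t$ of height at most $L$ with at most $2d$ children per vertex. The same holds on arbitrary datasets, with $t$ in place of $t^\leftrightarrow$, if $\mathcal N$ is tame and count-free.*

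*Proof.* Let $Q(t)=\mathcal N(t^\leftrightarrow)$. We use two properties: duplicating a subtree does not change $Q$, and $\mathcal N(D,a)=Q(\mathsf{unr}_L(D,a))$ for symmetric $D$. For the last claim of the theorem, we take $Q(t)=\mathcal N(t)$, and both properties are immediate.

The first property holds because duplication preserves bisimilarity of the symmetric closures. For the second, choose $L'\ge L$ such that the output of the given program depends only on the $L'$-type. In $\mathsf{unr}_{L'}(D,a)^\leftrightarrow$, a walk of length $j$ has the same $k$-type as its last vertex in $D$ whenever $j+k\le L'$. This follows by induction on $k$, since the edge to the parent corresponds to an edge of $D$ by symmetry. Thus, $\mathcal N(D,a)=Q(\mathsf{unr}_{L'}(D,a))$, and vertices at depth greater than $L$ do not affect this value.

Fix one output bit. A *pattern* $\pi$ is an unlabelled tree on variables, of height at most $L$, in which some leaves of depth less than $L$ are *open*. Let $\theta$ map its variables into $D$, preserving coloured edges. We obtain a tree $t(\pi,\theta)$ by labelling each $x$ as $\theta(x)$ and replacing each open leaf $x$ at depth $j$ by $\mathsf{unr}_{L-j}(D,\theta(x))$. We recursively construct a formula $\psi_\pi$ that holds under such a $\theta$ iff $Q$ accepts $t(\pi,\theta)$.

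If $\pi$ has no open leaves, $\psi_\pi$ is the disjunction of its accepted labellings. Otherwise, we choose an open leaf $x$ and put

$$\psi_\pi=\bigvee_{\bar c}\exists\bar y\,\Big(E^{\bar c}(x,\bar y)\wedge\bigwedge_{\bar e}\forall\bar z\,\big(E^{\bar e}(x,\bar z)\to\psi_{\pi'}\big)\Big).\tag{10}$$

Here, $\bar c$ and $\bar e$ range over sequences of at most $d$ colours, and $E^{\bar c}(x,\bar y)$ abbreviates $\bigwedge_kE^{c_k}(x,y_k)$. Pattern $\pi'$ closes $x$ and gives it fresh children $\bar y\bar z$ of colours $\bar c\bar e$, which are open if their depth is less than $L$.

To verify (10), apply Lemma 14 at vertex $x$ of $t(\pi,\theta)$, and let $I$ and $f$ be as in the lemma, restricted to our output bit. Repetitions among $\bar y\bar z$ do not affect $Q$. By induction, (10) therefore says that

$$\text{some }S\subseteq I\text{ with }|S|\le d\text{ satisfies }f(S\cup S')=1\text{ for all }S'\subseteq I\text{ with }|S'|\le d.$$

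If $f(I)=1$, then $S=B$ is a witness. Conversely, if $S$ is a witness, then $f(I)=f(S\cup B)=1$.

We start from a single open root. Each pattern that arises has at most $2d$ children per vertex and at most $(2d+1)^L$ vertices. The recursion has depth at most $(2d+1)^{L-1}$ and branching at most $\kappa^{2d}$, and each final pattern has at most $\kappa^{(2d+1)^L}$ labellings. Hence, the formula has size $\kappa^{O((2d+1)^L)}$. It does not use equality. We obtain the program by introducing one predicate for each subformula, with the distinct free variables as arguments. ∎

The algorithm never inspects the weights. In particular, two GNNs satisfying the hypothesis of Theorem 15 with the same $L$ and $d$ agree on graphs of every size and degree once they agree on these small trees.

## 6 From Rules to GNNs

We now show that no elementary bound holds in the opposite direction. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. We use one binary predicate $E$ and three unary predicates, whose indices are read modulo $3$. Program $\mathcal R_h$ consists of the following rules, for $1\le i\le3$ and $1\le j\le h+1$:

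$$U_i(x)\wedge E(x,y)\wedge U_{i+1}(y)\to\mathit{Ch}(x,y),\tag{11}$$

$$\mathit{Ch}(x,z)\wedge\mathsf{not}\ \mathit{Dif}_{j-1}(z,y)\to\mathit{Has}_j(x,y),\tag{12}$$

$$\mathit{Ch}(y,z)\wedge\mathsf{not}\ \mathit{Has}_j(x,z)\to\mathit{Dif}_j(x,y),\tag{13}$$

$$\mathit{Ch}(x,z)\wedge\mathsf{not}\ \mathit{Has}_j(y,z)\to\mathit{Dif}_j(x,y),\tag{14}$$

$$\mathit{Ch}(x,y)\wedge\mathit{Ch}(x,z)\wedge\mathit{Dif}_{h+1}(y,z)\to O_1(x).\tag{15}$$

Predicate $\mathit{Dif}_0$ has no rules and is empty. The program is equality-free and has $3h+7$ rules, each with at most three variables.

**Theorem 16.** *Program $\mathcal R_h$ is equivalent to a tame max-only GNN. Every tame GNN equivalent to $\mathcal R_h$ has bandwidth at least $\mathrm{tow}(h)$. This remains true if readout is allowed, and if equivalence is required only on directed trees or only on undirected trees.*

*Proof.* By induction on $j$, fact $\mathit{Dif}_j(a,b)$ is derived iff $a$ and $b$ have different $j$-types in the unlabelled graph of $\mathit{Ch}$-edges. Hence, the output depends only on the $(h+2)$-type in the dataset. A max-only GNN can compute this type: layer $j$ has one channel for each $(j-1)$-type, which tests whether some neighbour has that type. All functions involved are finite tables, so the GNN can be chosen tame.

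There are $\mathrm{tow}(h)$ unlabelled $h$-types, and each is realised by a tree of height at most $h$. Let the root of $t$ have two children $v$ and $v'$, each with exactly one such subtree for every $h$-type. Label the vertices at depth $j$ with $U_j$ only.

Let $I$ be the children of $v$, and consider $t[x]$ as in Lemma 14. In both $t[x]$ and $t[x]^\leftrightarrow$, relation $\mathit{Ch}$ is exactly the relation from parents to children. The program therefore derives $O_1$ at the root iff $x_i=0$ for some $i$. Lemma 14 applies to any equivalent tame GNN, and $f(S)\ne f(I)$ for each proper subset $S$ of $I$. Thus, $B=I$ and $d\ge\mathrm{tow}(h)$. ∎

Unfolding $\mathcal R_h$ gives a first-order formula of size $2^{O(h)}$. Hence, the first-order properties that GNNs can express (Barceló et al. 2020) admit no translation of elementary size into tame GNNs.

Tameness cannot be dropped. If distinct types send messages that are linearly independent over $\mathbb Q$, then one sum determines the types of all neighbours. With arbitrary update functions, bandwidth $h+2$ therefore suffices for $\mathcal R_h$. Theorem 16 shows that tame updates cannot perform this decoding for all multiplicities.

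The restriction to equality-free programs in Corollary 12(2) is also necessary. The properties "at least $n$ neighbours" are pairwise inequivalent, and each is computed with $L=d=1$. Programs with equality express all of them, but not within a common size bound.

## 7 Related Work

The closest result is that of Tena Cucala and Cuenca Grau (2024). Our sets $\mathcal X_h$ play the role of their finite sets of feature values, and rule (7) uses their encoding of a maximum by negating all larger values. Cuenca Grau, Feng, and Wałęga (2026) relate set-based aggregation to modal logic. Schönherr and Lutz (2025) show that MSO-definable mean GNNs are modal, using an argument that multiplies vertices. Wałęga and Cuenca Grau (2026) derive logical descriptions from preservation properties. These results concern definability and do not bound the size of rules for sum or attention. The survey by Kuusisto and Lutz (2026) notes that succinctness appears not to have been analysed even for max aggregation.

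Benedikt et al. (2024) study rational piecewise linear GNNs through Presburger arithmetic. The extended version of their paper shows that satisfiability is NEXP-complete for outgoing edges, which points to a succinctness gap with first-order logic for that class, and undecidable for edges in both directions. Theorem 16 covers both settings, as well as real weights, transcendental activations, and attention.

Xu et al. (2019) showed that sums distinguish more multisets than maxima. Rosenbluth, Tönshoff, and Grohe (2023) separate aggregation functions for numerical tasks and approximate max by sum, which is the direction opposite to ours. Earlier lower bounds on width rest on other hypotheses. Loukas (2020) bounds the number of bits exchanged. Wagstaff et al. (2019) consider one continuous sum over real inputs. Kozachinskiy (2024) allows infinite precision, but treats one attention layer and bounds the size of the output network.

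Our proofs use several classical ideas. The cores of Section 3 resemble the small supporting sets in the theorems of Carathéodory and Steinitz. Partial pivoting and products of definable types are standard tools. The recursive comparison of trees in $\mathcal R_h$ is a known source of non-elementary bounds in logic (Frick and Grohe 2004; Dawar et al. 2007).

## 8 Conclusion

On directed graphs, the count-free predictions of a tame GNN can be reproduced by max aggregation with at most a factor $L$ more bandwidth, and by a tree-like program of doubly exponential size. Short programs with negation, in contrast, can require non-elementary bandwidth from every tame GNN.

Three limitations remain. Our max-only network uses messages that depend on the receiver, and its local functions can be large. On undirected graphs, our upper bound assumes that an equivalent tree-like program exists and uses predicates of higher arity. We also do not know whether sum can be replaced by max on undirected graphs with only a polynomial increase in bandwidth.
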